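# Minimax Rates for Robust Mixed Strategies under Unknown Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy evaluations of an unknown function $f(x,\theta)$ are needed to find a distribution over $x$ whose worst-case expected value over $\theta$ is $\epsilon$-optimal. Sessa et al. (2020) bounded this number through the squared information gain of the joint domain. We show that the two arguments contribute additively, and we determine the sample complexity up to constant factors for products of Matérn and squared exponential kernels. For two Matérn-$\nu$ kernels in dimensions $d_1,d_2$ and failure probability $\delta$, it is $\Theta(\epsilon^{-2-\max(d_1,d_2)/\nu}\log(1/\delta))$ for every $\nu>0$. For squared exponential kernels, the uncertain parameter costs a logarithmic factor that the decision does not, and this factor is necessary.

## 1 Introduction

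A decision that must perform well under every value of an uncontrolled parameter is often best taken at random. When the objective is accessible only through noisy simulations, the randomization has to be learned from them.

Sessa, Bogunovic, Kamgarpour and Krause (2020) posed this problem for objectives in a reproducing kernel Hilbert space (RKHS) with $m$ parameter values. Their algorithm, GP-MRO, finds an $\epsilon$-optimal mixed strategy once $T\gtrsim\epsilon^{-2}(\log m+\gamma_T^2)$, where $\gamma_T$ is the maximum information gain of the joint domain. For a Matérn kernel with a decision space of dimension $d\ge2\nu$, this condition cannot be met for small $\epsilon$.

In this paper we find the optimal number of samples. It can be far smaller than the number needed to estimate the objective.

**Related work.** Maximum variance sampling estimates $f$ uniformly to accuracy $\tilde O(\sqrt{\gamma_T/T})$ (Vakili et al., 2021). Solving the estimated game therefore removes one factor of $\gamma_T$, but still pays for the joint domain.

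Additive costs are known for matrix games (Grigoriadis and Khachiyan, 1995) and multi-distribution learning (Haghtalab et al., 2022). They arise from letting two online learners play each other (Freund and Schapire, 1999). For kernels, the closest results are the $O(\sqrt{T\gamma_T\log T})$ adversarial bandit bounds of Iwazaki (2026b) and Zhang et al. (2026). Our Theorem 2 is a high-probability counterpart of what these bounds suggest for self-play. Our main results, Theorems 3 and 4, go below that rate and are tight.

Without an uncertain parameter, lower bounds were given by Scarlett et al. (2017), Cai and Scarlett (2021), Iwazaki (2026a), who uses polynomial bumps on the sphere, and Ma and Scarlett (2026). The last work determines cumulative regret up to constants for Matérn kernels with $\nu<2$. It leaves logarithmic gaps for $\nu\ge2$ and for the squared exponential (SE) kernel.

We borrow Tsallis regularization from Audibert and Bubeck (2009), the separation of exploration from play from Avner et al. (2012), and local polynomial learners under a master algorithm from Liu et al. (2021). Our count of dyadic cubes follows the idea of Birman and Solomjak (1967).

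**Contributions.**

- For general kernels, we replace the joint information gain by the gains of single slices.
- For Matérn and SE kernels, we remove all superfluous logarithms. The main device is to give different regions, at different scales, different confidence levels.
- We prove matching lower bounds, including a logarithmic factor caused by robustness.
- We extend the upper bounds to mixtures of worst-case and average-case performance.

## 2 Problem Formulation

Let $\mathcal X$ and $\Theta$ be compact metric spaces and let $f:\mathcal X\times\Theta\to[0,1]$. A query at $(x,\theta)$ returns $y=f(x,\theta)+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Our upper bounds use only that $y$ is conditionally unbiased with second moment at most $V:=1+\sigma^2$. A distribution in place of an argument denotes expectation.

**Optimization goal.** Define
$$\tau^*=\max_{P\in\Delta(\mathcal X)}\min_{\theta\in\Theta}f(P,\theta),\qquad \mathrm{gap}(P)=\tau^*-\min_{\theta\in\Theta}f(P,\theta).$$
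Let $T^*(\epsilon,\delta)$ be the least query budget with which some algorithm, for every admissible $f$, returns $P$ with $\mathrm{gap}(P)\le\epsilon$ with probability at least $1-\delta$.

**Model.** The function $f$ is admissible if $\|f\|_k\le B$, where $k$ is a known continuous kernel bounded by $1$. Fix $\lambda\ge1$. The information gain $\gamma_T(A)$ of a set $A$ is the maximum of $\frac12\log\det(I+\lambda^{-1}K)$ over kernel matrices $K$ of $T$ points of $A$. The *slice gains* are
$$\gamma_T^{\mathcal X}=\sup_\theta\gamma_T(\mathcal X\times\{\theta\}),\qquad \gamma_T^{\Theta}=\sup_x\gamma_T(\{x\}\times\Theta).$$
Neither exceeds $\gamma_T=\gamma_T(\mathcal X\times\Theta)$.

A finite set $\mathcal X_0\subseteq\mathcal X$ is a *$\rho$-net* if each $x$ has an $x'\in\mathcal X_0$ with $|f(x,\theta)-f(x',\theta)|\le\rho$ for all $\theta$ and all admissible $f$. Nets $\Theta_0$ are defined symmetrically. They exist by compactness, and have size $\mathrm{poly}(1/\rho)$ for Hölder continuous kernels on a cube.

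In the *product setting*, $k=k_1(x,x')k_2(\theta,\theta')$. The pair $(\mathcal X,k_1)$ is of one of the first two types below, and $(\Theta,k_2)$ is of any of the three.

| Space and kernel | $N$ | $R$ |
|---|---|---|
| $[0,1]^d$, Matérn-$\nu$ with $\nu>0$ | $\epsilon^{-d/\nu}$ | $1$ |
| $[0,1]^d$, SE with length-scale $l$ | $\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^d$ | $N$ |
| $m$ points, any kernel bounded by $1$ | $m$ | $m$ |

We write $N_1$ for the value of $N$ on $\mathcal X$, and $N_2,R_2$ for the values on $\Theta$. In this setting, constants may depend on $B$, $\sigma$, the dimensions, and the Matérn and SE parameters. They do not depend on $\epsilon$, $\delta$ or $m$.

## 3 Proposed Algorithm and Theory

Our algorithm simulates a game in which both players learn from their own queries.

> **Algorithm 1 (Slice-MRO).** Input: $\rho$-nets $\mathcal X_0,\Theta_0$ and a horizon $T$.
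>
> For $t=1,\dots,T$:
> 1. The learner fixes $P_t\in\Delta(\mathcal X_0)$ and the adversary fixes $Q_t\in\Delta(\Theta_0)$.
> 2. The learner queries $f$ and updates for the reward $g_t=f(\cdot,Q_t)$.
> 3. The adversary queries $f$ and updates for the reward $g_t=-f(P_t,\cdot)$.
>
> Output $\bar P=\frac1T\sum_tP_t$.

We describe two update rules for a generic player with domain $Z$, net $Z_0$ and strategies $P_t$. The adversary negates its observations. We write $\mathrm{clip}_c$ for truncation to $[-c,c]$, and $\hat G_t=\sum_{i\le t}\hat g_i$ for cumulative reward estimates.

**Kernel player.** This player uses $P_t(z)\propto\exp(\eta\hat G_{t-1}(z))$ with $\eta^2=\log(4|Z_0|/\delta)/(4V\gamma_T^ZT)$.

To form $\hat g_t$, it draws an action from the opponent's current strategy. On the slice through that action, it selects $z_1,\dots,z_T$ greedily by largest Gaussian process posterior variance with regularizer $\lambda$. This requires no queries. Let $\alpha(z)=(K+\lambda I)^{-1}[k(z_s,z)]_{s\le T}$ be the regression weights on the slice. The player observes $y$ at one uniformly chosen $z_s$ and sets
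$$\hat g_t(z)=\mathrm{clip}_{1/\eta}\big(T\alpha_s(z)y\big).$$

**Cell player.** A *cell system* with constant $\Lambda\ge1$ is a finite family $\mathcal A$. Each cell $a\in\mathcal A$ consists of:

- a nonempty set $Z_a\subseteq Z$ and a weight $L_a\ge1$;
- a map $\phi_a$ from $Z_a$ into the unit ball of a separable Hilbert space;
- a random pair $(\zeta,\psi)$, where $\zeta\in Z$ and $\psi$ is a vector of that space with $\|\psi\|\le\Lambda$.

The accuracy of a cell is measured by the seminorm
$$\mathrm{err}_a(g)=\sup_{z\in Z_a}\big|g(z)-\mathbb E[g(\zeta)\langle\psi,\phi_a(z)\rangle]\big|.$$
Enlarge $Z_0$ so that it meets every $Z_a$. Put $S=\sum_aL_a$, $\pi_a=L_a/S$ and $\eta=\sqrt{S/(VT)}$.

Each cell keeps a vector $u_{t,a}\in\mathrm{conv}\,\phi_a(Z_a\cap Z_0)$, initialized arbitrarily. Let $P_{t,a}$ be a distribution on $Z_a\cap Z_0$ under which $\phi_a$ has mean $u_{t,a}$. The player uses $P_t=\sum_ap_t(a)P_{t,a}$, where
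$$p_t=\arg\max_{p\in\Delta(\mathcal A)}\Big\{\langle p,\hat G_{t-1}\rangle+\frac{2\sqrt S}{\eta}\sum_a\sqrt{p(a)}\Big\}.\tag{1}$$

To *probe* $z$ means to draw a fresh action from the opponent's current strategy, query the resulting pair, and apply $\mathrm{clip}_{1/(2\eta)}$. Each round has two probes.

1. Draw $a_t\sim q_t:=(p_t+\pi)/2$ and probe a point drawn from $P_{t,a_t}$, obtaining $y_t$. Set $\hat g_t(a)=y_t\mathbf 1\{a=a_t\}/q_t(a)$.
2. Draw $a'_t\sim\pi$, draw $(\zeta_t,\psi_t)$ from that cell, and probe $\zeta_t$, obtaining $y'_t$. Add $\eta y'_t\psi_t/\Lambda$ to that cell's vector and project back onto its convex hull.

The weight $L_a$ buys failure probability of order $e^{-L_a}$ for cell $a$, at a price of order $L_a/\epsilon^2$ queries.

### 3.1 Main results

The kernel player relies on the following known property of greedy variance sampling. All proofs are in the supplementary material.

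**Lemma 1** (Vakili et al., 2021). *If $g$ has norm at most $B$ in the RKHS of the slice, then for all $z$,*
$$\Big|g(z)-\sum_s\alpha_s(z)g(z_s)\Big|\le2B\sqrt{\lambda\gamma_T^Z/T},\qquad\|\alpha(z)\|^2\le4\gamma_T^Z/T.$$

**Theorem 2 (general kernels).** *Let $\beta(n)=4B\sqrt\lambda+8\sqrt{V\log(4n/\delta)}$. With kernel players, Algorithm 1 makes $2T$ queries and, with probability at least $1-\delta$,*
$$\mathrm{gap}(\bar P)\le2\rho+\beta(|\mathcal X_0|)\sqrt{\gamma_T^{\mathcal X}/T}+\beta(|\Theta_0|)\sqrt{\gamma_T^\Theta/T}.$$

Unlike the bound for GP-MRO, this bound involves the sizes of the nets. The cell player avoids that dependence.

**Theorem 3 (upper bound).** *In the product setting there are $C,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $\delta\le1/32$. With suitable cell players, Algorithm 1 achieves $\mathrm{gap}(\bar P)\le\epsilon$ with probability at least $1-\delta$, using at most*
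$$\frac C{\epsilon^2}\Big(N_1\log\frac1\delta+N_2\log\frac{R_2}\delta\Big)\quad\text{queries.}$$

**Theorem 4 (lower bound).** *In the product setting there are $c,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $\delta\le1/32$,*
$$T^*(\epsilon,\delta)\ge\frac c{\epsilon^2}\Big(N_1\log\frac1\delta+N_2\log\frac{\min(N_1,R_2)}\delta\Big).$$
*For finite $\Theta$, this holds for a suitable kernel $k_2$, which may depend on $m$ and $\epsilon$.*

The bounds match whenever $\Theta$ is a cube. For finite $\Theta$, they match in the worst case over $k_2$ whenever $m$ is at most polynomial in $N_1$.

The table compares sufficient sample sizes for fixed $\delta$. Here $\ell=\log(1/\epsilon)$ and $n=\ell/\log\ell$, and we use the information gain rates of Janz et al. (2026).

| Method | SE, $d_1=d_2=d$ | Matérn $k_1$, $k_2=\mathbf 1\{\theta=\theta'\}$ |
|---|---|---|
| GP-MRO | $\epsilon^{-2}n^{4d}\ell^2$ | no guarantee if $d\ge2\nu$ |
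| Uniform estimation | $\epsilon^{-2}n^{2d}\ell^2$ | $\tilde O(m\,\epsilon^{-2-d/\nu})$ |
| Theorem 2 | $\epsilon^{-2}n^{d}\ell^2$ | $\tilde O(\epsilon^{-2-d/\nu}+m\epsilon^{-2})$ |
| Theorem 3 | $\epsilon^{-2}n^{d}\log\ell$ | $\epsilon^{-2-d/\nu}+\epsilon^{-2}m\log m$ |

Theorem 3 also holds for the isotropic Matérn kernel on $[0,1]^{d_1+d_2}$ (Appendix B.3). There a robust mixed strategy costs $O(\epsilon^{-2-\max(d_1,d_2)/\nu})$ queries. Maximizing $f$ over both arguments costs $\Omega(\epsilon^{-2-(d_1+d_2)/\nu})$ (Scarlett et al., 2017).

For $m=1$, Theorems 3 and 4 give the rate $\Theta(N_1\epsilon^{-2}\log(1/\delta))$ for ordinary kernel optimization with a randomized recommendation. This covers the SE kernel and every $\nu>0$.

#### 3.1.1 Mixing worst-case and average-case performance

Sessa et al. also consider $W(P)=(1-\chi)f(P,Q_0)+\chi\min_\theta f(P,\theta)$, for a known distribution $Q_0$ and $\chi\in(0,1]$. To optimize it, let the learner draw opposing actions from $(1-\chi)Q_0+\chi Q_t$.

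**Corollary 5.** *With this change, Theorems 2 and 3 hold for $\max_PW(P)-W(\bar P)$. The last term in Theorem 2 is multiplied by $\chi$, and the last term in Theorem 3 by $\chi^2$.*

## 4 Conclusion

The cost of learning a robust mixed strategy is the sum of a cost for the decision and a cost for the parameter. We determined both up to constants for products of Matérn and SE kernels.

For finite $\Theta$ with $m$ superpolynomial in $N_1$, a gap between $\log m$ and $\log N_1$ remains. We have not optimized running time or the dependence on $B$, $\sigma$ and the dimensions.

# Supplementary Material

Write $\mathbb E_t$ for expectation given the rounds before $t$, and $\mathrm{Reg}(z)=\sum_t(g_t(z)-g_t(P_t))$ for a player's regret. Both upper bounds use two facts. The first is elementary:
$$|y-\mathrm{clip}_c(y)|\le y^2/(4c).\tag{2}$$
For the second, let $P^\circ$ be a fixed maximin strategy of the finite game on $\mathcal X_0\times\Theta_0$. Then
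$$\mathrm{gap}(\bar P)\le2\rho+\frac1T\Big(\mathrm{Reg}_{\mathcal X}(P^\circ)+\max_{\theta\in\Theta_0}\mathrm{Reg}_\Theta(\theta)\Big).\tag{3}$$
Indeed, with $\bar Q=\frac1T\sum_tQ_t$, the last term equals $f(P^\circ,\bar Q)-\min_{\theta\in\Theta_0}f(\bar P,\theta)$. Rounding an optimal strategy to $\mathcal X_0$ shows that the finite game has value at least $\tau^*-\rho$, so $f(P^\circ,\bar Q)\ge\tau^*-\rho$. Replacing $\Theta_0$ by $\Theta$ lowers the minimum by at most $\rho$.

## A Proof of Theorem 2

We first recall the proof of Lemma 1. Expanding the square shows that the posterior variance on the slice is
$$\sigma_T^2(z)=\Big\|k(z,\cdot)-\sum_s\alpha_s(z)k(z_s,\cdot)\Big\|_k^2+\lambda\|\alpha(z)\|^2.$$
Posterior variances decrease and the $z_s$ are chosen greedily, so
$$T\sigma_T^2(z)\le\sum_s\sigma_{s-1}^2(z_s)\le2\lambda\sum_s\log\big(1+\sigma_{s-1}^2(z_s)/\lambda\big)\le4\lambda\gamma_T^Z.$$
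The lemma follows by Cauchy–Schwarz.

Now fix a player. We may assume $\gamma_T^Z>0$, since otherwise $f=0$. Put $b=2B\sqrt{\lambda\gamma_T^Z/T}$ and $v=4V\gamma_T^Z$.

Restriction to a slice does not increase the RKHS norm. By Lemma 1, $T\alpha_s(z)y$ therefore estimates $g_t(z)$ with conditional bias at most $b$ and second moment at most $v$. By (2), clipping adds bias at most $\eta v/4$. Since $e^w\le1+w+\frac34w^2$ for $|w|\le1$,
$$\mathbb E_te^{\pm\eta\hat g_t(z)}\le1\pm\eta g_t(z)+\omega,\qquad\omega:=\eta b+\eta^2v.$$

Let $W_t=\sum_{z\in Z_0}e^{\eta\hat G_t(z)}$. Then $W_t/W_{t-1}=\sum_zP_t(z)e^{\eta\hat g_t(z)}$. Conditioning round by round shows that both
$$W_T\,e^{-\eta\sum_tg_t(P_t)-T\omega}\quad\text{and}\quad\sum_{z\in Z_0}e^{\eta\sum_tg_t(z)-\eta\hat G_T(z)-T\omega}$$
have expectation at most $|Z_0|$. With probability at least $1-\delta/2$, both are at most $4|Z_0|/\delta$.

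On this event, multiply the two summands belonging to any $z\in Z_0$ and take logarithms:
$$\eta\,\mathrm{Reg}(z)\le2\log(4|Z_0|/\delta)+2T\omega.$$
Substituting $\eta$ gives $\mathrm{Reg}(z)/T\le\beta(|Z_0|)\sqrt{\gamma_T^Z/T}$. Apply this to both players in (3). ∎

## B Proof of Theorem 3

### B.1 Regret of the cell player

We use the Bernstein form of Pinelis (1994, Theorem 3.4). Let $X_t$ be adapted with values in a separable Hilbert space, with $\|X_t\|\le b$ and $\mathbb E_t\|X_t\|^2\le v$. For each $x>0$, with probability at least $1-2e^{-x}$,
$$\Big\|\sum_{t\le T}(X_t-\mathbb E_tX_t)\Big\|\le2\big(\sqrt{vTx}+bx\big).\tag{4}$$

**Lemma 6.** *There are random variables $Y_a\ge0$ with $\mathbb EY_a\le6e^{-L_a}$ such that, with probability at least $1-2e^{-S}$, all $a\in\mathcal A$ and $z\in Z_a\cap Z_0$ satisfy*
$$\mathrm{Reg}(z)\le40\Lambda(1+Y_a)\sqrt{SVT}+2\sum_t\mathrm{err}_a(g_t).$$

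*Proof.* Put $U=\sqrt{SVT}=S/\eta=\eta VT$. A probe has absolute value at most $1/(2\eta)$ and second moment at most $V$. By (2), its bias is at most $\eta V/2$.

*Step 1: the master.* Let $\kappa=\sqrt S/\eta$, and let $\Phi(G)$ be the maximum in (1) with $G$ in place of $\hat G_{t-1}$. The maximizer $p$ has positive entries and satisfies $G(a)+\kappa/\sqrt{p(a)}=\mu$ for some $\mu$. Hence $\Phi(G)=\mu+\kappa\sum_a\sqrt{p(a)}$.

Suppose $w_a:=\sqrt{p(a)}\,\hat g(a)/\kappa\le1/2$ for all $a$. Maximizing over each coordinate separately, and using $1/(1-w)\le1+w+2w^2$, gives
$$\Phi(G+\hat g)\le\mu+\sum_a\frac{\kappa\sqrt{p(a)}}{1-w_a}\le\Phi(G)+\langle p,\hat g\rangle+\frac2\kappa\sum_ap(a)^{3/2}\hat g(a)^2.$$

We have $q_t(a)\ge\sqrt{p_t(a)\pi_a}\ge\sqrt{p_t(a)/S}$ and $q_t(a)\ge p_t(a)/2$. So in round $t$, $|w_a|\le\eta|y_t|\le1/2$, and the last term above is at most $4\eta y_t^2$. Also $\Phi(0)=2\kappa\sqrt{|\mathcal A|}\le2U$. Thus, for every $a$,
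$$\hat G_T(a)\le\Phi(\hat G_T)\le2U+\sum_tX_t,\qquad X_t:=\langle p_t,\hat g_t\rangle+4\eta y_t^2.$$
Here $|X_t|\le4|y_t|$ and $\mathbb E_tX_t\le g_t(P_t)+4.5\eta V$. Apply (4) with $b=2/\eta$, $v=16V$ and $x=S$. With probability at least $1-2e^{-S}$,
$$\hat G_T(a)\le\sum_tg_t(P_t)+18.5U\quad\text{for all }a.\tag{5}$$

*Step 2: one cell.* Fix $a$, and put $h_t=y'_t\psi_t\mathbf 1\{a'_t=a\}/\pi_a$ and $\eta_a=\eta\pi_a/\Lambda$. The cell performs projected gradient ascent with gradients $h_t$ and step $\eta_a$ (Zinkevich, 2003). For $z\in Z_a\cap Z_0$, telescoping $\|u_{t,a}-\phi_a(z)\|^2\le4$ gives
$$\sum_t\langle h_t,\phi_a(z)\rangle\le\frac2{\eta_a}+\sum_tX'_t,\qquad X'_t:=\langle h_t,u_{t,a}\rangle+\frac{\eta_a}2\|h_t\|^2.\tag{6}$$
We have $2/\eta_a\le2\Lambda U$, $|X'_t|\le\frac54\|h_t\|$, and $\mathbb E_tX'_t\le\langle\mathbb E_th_t,u_{t,a}\rangle+\Lambda\eta V/2$.

Each of the sequences $\hat g_t(a)$, $h_t/\Lambda$ and $X'_t/\Lambda$ satisfies the hypotheses of (4) with $b=1/(\eta\pi_a)$ and $v=2V/\pi_a$. Let $D_a$ be the largest norm of their three centered sums. Since $L_a/\pi_a=S$, taking $x=sL_a$ gives
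$$\Pr(D_a>5sU)\le6e^{-sL_a}\qquad(s\ge1).$$
Integrating this tail shows that $Y_a:=(D_a/(5U)-1)_+$ has mean at most $6e^{-L_a}$.

*Step 3: combination.* By (5) and the bias bound,
$$\sum_t\big(g_t(P_{t,a})-g_t(P_t)\big)\le19U+D_a.$$
For every $z\in Z_a$,
$$|\langle\mathbb E_th_t,\phi_a(z)\rangle-g_t(z)|\le\mathrm{err}_a(g_t)+\Lambda\eta V/2.$$
Averaging gives the same bound for $|\langle\mathbb E_th_t,u_{t,a}\rangle-g_t(P_{t,a})|$. So (6) yields
$$\sum_t\big(g_t(z)-g_t(P_{t,a})\big)\le3.5\Lambda U+2\Lambda D_a+2\sum_t\mathrm{err}_a(g_t).$$
Add the two regret bounds and use $D_a\le5U(1+Y_a)$. ∎

### B.2 Cell systems

Set $\rho=\epsilon/8$.

**Lemma 7.** *Each of the three spaces in Section 2 is covered by $O(N)$ cells with $\Lambda=O(1)$, such that $\mathrm{err}_a(g)\le\rho$ whenever $g$ has RKHS norm at most $B$.*

*Proof.* **Finite set.** Make each point a cell, with $\zeta$ equal to that point and $\phi_a=\psi=1$.

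**Matérn.** Let $s=\nu+d/2$. The RKHS consists of the restrictions of functions in $H^s(\mathbb R^d)$, and its norm is equivalent to the least $H^s$ norm of an extension (Wendland, 2005, Chapter 10).

On a dyadic cube $Z_a$ of side $2^{-j}$, take tensor Lagrange interpolation of coordinate degree $\lceil s\rceil$ at equispaced nodes $\zeta_1,\dots,\zeta_D$. By scaling, the vector of Lagrange polynomials has Euclidean norm at most a constant $C_0$ on $Z_a$. Let $\phi_a$ be this vector divided by $C_0$. Let $(\zeta,\psi)=(\zeta_i,C_0D\mathbf e_i)$, with $i$ uniform and $\mathbf e_i$ the standard basis vector. Then $\mathrm{err}_a$ is the interpolation error.

The Bramble–Hilbert lemma, valid also for fractional $s$ (Dupont and Scott, 1980), together with Sobolev embedding and scaling, gives
$$\inf_{\deg p<\lceil s\rceil}\|g-p\|_{L^\infty(Z_a)}\le C2^{-j\nu}|g|_{H^s(Z_a)}.\tag{7}$$
Interpolation reproduces these polynomials, so $\mathrm{err}_a(g)$ is at most $1+\Lambda$ times the left side. The squared Sobolev–Slobodeckij seminorms of nonoverlapping cubes sum to at most the global one. Therefore
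$$\sum_{a\text{ of level }j}\mathrm{err}_a(g)^2\le C_1^24^{-j\nu}\|g\|^2.\tag{8}$$
Use the cubes of the first level $j_*$ at which $C_1B2^{-j_*\nu}\le\rho$. There are $2^{j_*d}=O(N)$ of them.

**SE.** Let $z(\omega)=((1+\cos\omega_i)/2)_{i\le d}$ for $\omega\in\mathbb R^d$. For an integer $n$ and $a\in\{0,\dots,n-1\}^d$, define
$$z_a(v)=z((\pi a+v)/n),\qquad Z_a=z_a([0,\pi]^d).$$
These $n^d$ cells cover the cube, and $z_a$ is injective on $[0,\pi]^d$.

Fix a real Schwartz function $F$ whose Fourier transform equals $1$ on $[-1,1]^d$. If $p$ is a polynomial of degree at most $n$, then $p\circ z_a$ is a finite sum of exponentials with frequencies in $[-1,1]^d$. This gives a reproducing formula of de la Vallée Poussin type:
$$p(z_a(v))=\int_{\mathbb R^d}p(z_a(w))F(v-w)\,dw.\tag{9}$$

Use the Hilbert space $H^d((0,\pi)^d)$, with its norm scaled so that point evaluations have norm at most $1$. Let $\phi_a(z_a(v))$ represent evaluation at $v$. Draw $w$ from the density $r(w)\propto(1+\|w\|)^{-d-1}$, and set
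$$\zeta=z_a(w),\qquad\psi=F(\cdot-w)/r(w).$$
All derivatives of $F$ decay faster than any power, so $\|\psi\|\le\Lambda$ for a constant $\Lambda$ depending only on $d$. By (9),
$$\mathrm{err}_a(g)\le(1+\Lambda)\inf_{\deg p\le n}\|g-p\|_\infty.$$

Differentiating the kernel shows that the $n$th derivative of $g$ in any unit direction is at most $Bl^{-n}\sqrt{(2n-1)!!}\le Bl^{-n}\sqrt{2^nn!}$ in absolute value. By Taylor's theorem, the infimum is at most $B(2d/l^2)^{n/2}/\sqrt{n!}$. Thus $n=O(\log(1/\epsilon)/\log\log(1/\epsilon))$ suffices. ∎

### B.3 Choice of weights

Fix $L\ge1$. Each reward $g_t$ is, up to sign, a mixture of slices of $f$. It therefore has norm at most $B$ in the RKHS of the corresponding factor.

The learner uses Lemma 7 with all weights equal to $L$. Its total weight is $S_1=O(N_1L)$.

For the adversary, we construct a system of total weight $S_2=O(N_2(L+\log R_2))$ with the following property. For every admissible $f$, there is a nonrandom subfamily $\mathcal A_f$ covering $\Theta$ such that
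$$e_a:=\sup_x\mathrm{err}_a(f(x,\cdot))\le\rho\ \ \text{for }a\in\mathcal A_f,\qquad\sum_{a\in\mathcal A_f}e^{-L_a}\le C_2e^{-L}.\tag{10}$$
The algorithm does not need to know $\mathcal A_f$.

For SE or finite $\Theta$, use Lemma 7 with $L_a=L+\log|\mathcal A|$ and $\mathcal A_f=\mathcal A$.

For Matérn $\Theta$, use the dyadic cubes of *all* levels $0,\dots,j_*$. Give those of level $j_*-i$ the weight $L+(2\nu+1)i$. Then
$$S_2=\sum_{i=0}^{j_*}2^{(j_*-i)d}\big(L+(2\nu+1)i\big)=O(N_2L).$$

To verify (10), expand $f(x,\theta)=\sum_r\varphi_r(x)f_r(\theta)$ in an orthonormal basis $(\varphi_r)$ of the RKHS of $k_1$. Then $\sum_r\varphi_r(x)^2\le1$ and $\sum_r\|f_r\|_{k_2}^2\le B^2$. Cauchy–Schwarz gives $e_a^2\le\sum_r\mathrm{err}_a(f_r)^2$, so (8) implies
$$\sum_{a\text{ of level }j_*-i}e_a^2\le\rho^24^{i\nu}.\tag{11}$$

Call a cube *bad* if $e_a>\rho$. Level $j_*-i$ has at most $4^{i\nu}$ bad cubes, and level $j_*$ has none. Starting from the whole cube, subdivide bad cubes until none remains, and let $\mathcal A_f$ be the resulting partition. It has at most $2^d4^{(i+1)\nu}$ cubes of level $j_*-i$. Hence
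$$\sum_{a\in\mathcal A_f}e^{-L_a}\le2^d4^\nu e^{-L}\sum_{i\ge0}\big(4^\nu e^{-2\nu-1}\big)^i\le2^{d+1}4^\nu e^{-L},$$
which proves (10).

Now apply Lemma 6 to both players. Assign to each $x\in\mathcal X_0$ a cell $a(x)$ containing it. Since $P^\circ$ and $\mathcal A_f$ are nonrandom, Markov's inequality gives
$$\Pr\Big(\sum_xP^\circ(x)Y_{a(x)}>1\Big)\le6e^{-L},\qquad\Pr\Big(\max_{a\in\mathcal A_f}Y_a>1\Big)\le6C_2e^{-L}.$$
Take $L=\log((10+6C_2)/\delta)$, and let $\Lambda$ be the larger of the two players' constants. By (3), with probability at least $1-\delta$,
$$\mathrm{gap}(\bar P)\le6\rho+80\Lambda\big(\sqrt{S_1}+\sqrt{S_2}\big)\sqrt{V/T}.$$
This is at most $\epsilon$ for some $T=O((S_1+S_2)/\epsilon^2)$. The algorithm makes $4T$ queries. ∎

*Isotropic Matérn kernel.* Its slices are Matérn-$\nu$ kernels, so only (11) needs another argument. Use interpolation degree $\lceil s\rceil$ with $s=\nu+(d_1+d_2)/2$, and apply (7) on the joint cubes $I\times Z_a$ of level $j$. This gives $e_a\le C2^{-j\nu}\max_I|f|_{H^s(I\times Z_a)}$. Squaring and summing yields (11), after enlarging $C_1$.

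## C Proof of Theorem 4

### C.1 A screening bound

Listing half of $M$ locations so as to include all of $r$ hidden ones costs a factor $\log(r/\delta)$.

**Lemma 8.** *Let $1\le r\le M/2$ and $\delta\le1/32$. For $J\subseteq[M]$, let $f_J=f_\emptyset+\sum_{j\in J}g_j$, where $\sum_{j\le M}g_j^2\le\omega^2$ pointwise. Suppose an algorithm makes $T$ queries and outputs $H\subseteq[M]$ with $|H|\le M/2$. If $\Pr_{f_J}(J\subseteq H)\ge1-\delta$ whenever $|J|\le r$, then*
$$T\ge\frac{\sigma^2M}{20\omega^2}\log\frac r\delta.$$

*Proof.* Draw $(J,j)$ uniformly subject to $|J|=r-1$ and $j\notin J$. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $(J,j)$ and the run, when the objective is $f_J$ and $f_{J\cup\{j\}}$ respectively. Let $E=\{J\subseteq H,\ j\notin H\}$.

Under $\mathbb P$, given $J$ and the run, $j$ is uniform outside $J$. Hence $\mathbb P(E)\ge(1-\delta)/2\ge1/4$. For the same reason, the chain rule gives
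$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac1{2\sigma^2}\mathbb E_{\mathbb P}\sum_tg_j(x_t,\theta_t)^2\le\frac{T\omega^2}{\sigma^2M}.$$

Under $\mathbb Q$, given $J'=J\cup\{j\}$ and the run, $j$ is uniform on $J'$. The event $E$ says that $J'\setminus H=\{j\}$, so $\mathbb Q(E)\le\delta/r$. By data processing,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\tfrac14\log(r/\delta)-\log2\ge\tfrac1{20}\log(r/\delta).\qquad∎$$

### C.2 Bumps

Fix $c_0\in(0,1/3]$ below all values of the Matérn or SE factors on their cubes. For every $M$, such a cube carries functions $b_1,\dots,b_M\ge0$ and points $z_1,\dots,z_M$ with
$$\sum_jb_j\le1,\qquad b_j(z_j)\ge c_0,\qquad b_j(z_i)=0\ \ (i\ne j).\tag{12}$$

For a Matérn kernel, take disjoint smooth bumps of height $1$ and width of order $M^{-1/d}$. Scaling the $H^{\nu+d/2}$ norm gives $\|b_j\|\le CM^{\nu/d}$.

For an SE kernel, let $n=\lceil M^{1/d}\rceil$, and let $t_1,\dots,t_n$ be the zeros of the Chebyshev polynomial $\mathsf T_n$. The classical Hermite–Fejér polynomials
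$$h_j(t)=(1-tt_j)\Big(\frac{\mathsf T_n(t)}{n(t-t_j)}\Big)^2$$
have degree below $2n$, are nonnegative on $[-1,1]$, sum to $1$, and satisfy $h_j(t_i)=\mathbf 1\{i=j\}$. Transfer them to $[0,1]$, take $M$ of their tensor products, and multiply each by $k(z,0)$. This gives (12).

Expanding the kernel in monomials shows that $\|k(z,0)z^\alpha\|\le l^{|\alpha|}\sqrt{\alpha!}$. Consider a polynomial of coordinate degree below $2n$ that is bounded by $1$ on the cube. Its shifted Chebyshev coefficients are at most $2^d$ in absolute value, and the monomial coefficients of $\mathsf T_i(2t-1)$ have absolute sum at most $6^i$. So its own monomial coefficients have absolute sum at most $C^n$, and $\|b_j\|\le(Cn)^{dn}$.

Put $A=4/c_0^2$. For a small enough constant $c_1>0$, all small $\epsilon$, and all $M\le c_1N$, these estimates give
$$A\epsilon\|b_j\|\le B/2\ \ \text{(both kernels)},\qquad\|b_j\|\le\epsilon^{-1/4}\ \ \text{(SE)}.\tag{13}$$

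We write $a_i,x_i$ for the bumps and points on $\mathcal X$, and $b_j,\theta_j$ for those on $\Theta$. It suffices to prove the two terms of the theorem separately.

### C.3 The first term

Take $M=\lfloor c_1N_1\rfloor$ and fix $\theta_0$. Set $f_\emptyset=0$ and
$$f_{\{i\}}(x,\theta)=A\epsilon\,a_i(x)k_2(\theta,\theta_0).$$
These functions are admissible by (13).

Let $c_*=\min_\theta k_2(\theta,\theta_0)$. We have $c_*\ge c_0$, including for the finite kernels chosen below. The worst-case value of $P$ is $A\epsilon c_*a_i(P)$, and $\tau^*\ge A\epsilon c_*c_0$. So an $\epsilon$-optimal $P$ has $a_i(P)\ge c_0/2$.

The set $H=\{i:a_i(P)\ge c_0/2\}$ always has at most $2/c_0\le M/2$ elements. Lemma 8 with $r=1$ and $\omega=A\epsilon$ gives $T^*=\Omega(\epsilon^{-2}N_1\log(1/\delta))$.

### C.4 The second term

We may assume that $N_2$ exceeds a large constant. Otherwise $\Theta$ is finite, the first term dominates, and we take $k_2\equiv1$.

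For a small constant $c_2\in(0,1/2]$, set
$$r=\lfloor\min(N_1,R_2)^{c_2}\rfloor,\qquad K=\lceil4r/c_0^3\rceil.$$
Let $M$ be the largest multiple of $K$ not exceeding $c_1N_2$. Then $M\ge c_1N_2/2$ and $r\le M/2$. Split $[M]$ into equal groups $G_1,\dots,G_K$.

Take $K$ bumps $a_i$ on $\mathcal X$ and $M$ bumps $b_j$ on $\Theta$. We also need functions $w_1,\dots,w_K$ on $\Theta$ with
$$\sum_{j\in G_i}b_j\le w_i\le1,\qquad w_i(\theta_j)=0\ \ (j\notin G_i).$$
They are chosen as follows.

- **SE $k_2$.** Take $w_i=\sum_{j\in G_i}b_j$. Then $\|w_i\|\le M\epsilon^{-1/4}\le\epsilon^{-1/3}$.
- **Finite $\Theta$.** Let the $b_j$ be indicators of distinct points, and let $w_i=\sum_{j\in G_i}b_j$. Choose $k_2(\theta,\theta')=\frac13\big(1+\sum_iw_i(\theta)w_i(\theta')+\mathbf 1\{\theta=\theta'\}\big)$. Then $1$, $w_i$ and $b_j$ have norm at most $\sqrt3$.
- **Matérn $k_2$.** Here $r=1$ and $K$ is constant. Take fixed smooth functions $w_i$ with values in $[0,1]$ and disjoint supports, each equal to $1$ on a subcube. Place the bumps of $G_i$ in that subcube, decreasing $c_1$ so that (13) still holds.

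Matérn and SE spaces are dense in the continuous functions on the cube. Approximating the constant function in each factor gives $u$ with $A\le u\le A+1$ and $\|u\|_k=O(1)$. For $|J|\le r$, define
$$f_J(x,\theta)=\epsilon u(x,\theta)+A\epsilon\Big[\frac r{c_0}\sum_{i=1}^Ka_i(x)w_i(\theta)-k_1(x,0)\sum_{j\in J}b_j(\theta)\Big].$$

*Admissibility.* We have $0\le f_J\le C\epsilon r$ and
$$\|f_J\|_k\le C\epsilon+C\epsilon\,rK\max_i\|a_i\|\max_i\|w_i\|+A\epsilon r\max_j\|b_j\|.$$
For Matérn $k_2$, this is at most $O(\epsilon)+B/2$.

In the other two cases, both $r$ and $rK\max_i\|a_i\|$ are $O(\epsilon^{-1/3})$. For SE $k_1$, this follows from (13), since $K\le c_1N_1$ is polylogarithmic in $1/\epsilon$. For Matérn $k_1$, both are $O(\epsilon^{-c_2(1+2d_1/\nu)})$, and we choose $c_2$ accordingly. Thus $\|f_J\|_k=O(\epsilon^{1/3})$. In all cases $f_J$ is admissible for small $\epsilon$.

*Value.* Let $P$ be uniform on the points $x_i$ whose groups meet $J$, or arbitrary if $J$ is empty. For these $i$ we have $a_i(P)\ge c_0/r$. The bracket then has nonnegative expectation at every $\theta$, so $\tau^*\ge A\epsilon$.

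*Reduction.* Let $P$ be $\epsilon$-optimal and let $j\in J\cap G_i$. Evaluating at $\theta_j$ gives
$$(A-1)\epsilon\le f_J(P,\theta_j)\le(A+1)\epsilon+A\epsilon\Big[\frac r{c_0}a_i(P)-c_0^2\Big].$$
Hence $a_i(P)\ge c_0^3/(2r)$.

Let $H$ be the union of the groups $G_i$ that satisfy this inequality. For any $P$ there are at most $2r/c_0^3\le K/2$ such groups, because $\sum_ia_i\le1$. So $|H|\le M/2$ always, and $J\subseteq H$ whenever $P$ is $\epsilon$-optimal.

Apply Lemma 8 with $g_j=-A\epsilon\,k_1(x,0)b_j(\theta)$ and $\omega=A\epsilon$. It gives
$$T^*=\Omega\Big(\frac M{\epsilon^2}\log\frac r\delta\Big)=\Omega\Big(\frac{N_2}{\epsilon^2}\log\frac{\min(N_1,R_2)}\delta\Big).\qquad∎$$

## D Proof of Corollary 5

Following Sessa et al., let $\tilde f(x,\theta)=\chi f(x,\theta)+(1-\chi)f(x,Q_0)$, so that $W(P)=\min_\theta\tilde f(P,\theta)$. The sets $\mathcal X_0$ and $\Theta_0$ remain $\rho$-nets for $\tilde f$, so (3) applies to it.

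The learner's reward $\tilde f(\cdot,Q_t)$ is a mixture of slices of $f$, and the modified queries sample from that mixture. Its regret bounds are therefore unchanged. The adversary's regret for $\tilde f$ is exactly $\chi$ times its regret for $f$. Substituting these two facts in the final steps of Appendices A and B proves both claims. ∎
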